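\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\GM}{\mathcal{G}}

\begin{document}

\title{Optimal coherence scaling of decentralized LTI water-level balancing in long irrigation channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best achievable coherence of water-level balancing is determined, up to constant factors, for long irrigation channels under linear time-invariant (LTI) control. Each of the $N$ pools is modelled as an integrator plus a stable remainder, with uniform bounds on the capacities and remainders. This covers delay models and linearized subcritical Saint Venant models with friction. The off-takes fluctuate independently with a common first-order spectrum, and the average gate-flow variance is limited to a budget $U$ that is at most a small multiple of $\log N$. The least mean-square imbalance of the levels is shown to be of order $(\log N)^4/U$ over all decentralized LTI controllers, whatever their dynamic order or variation between gates. Over all centralized LTI controllers it is of order $(\log N)^2/U$. The decentralized order is attained by filtered PI compensators with integral times that are staggered along the channel. Their tuning depends only on $N$, $U$, and the uniform bounds.
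\end{abstract}

\section{Introduction}\label{sec:intro}
An irrigation channel is a cascade of pools separated by gates. In automated channels, each gate is commonly adjusted using measurements from the adjacent pools~\cite{cantoni2007,litrico2009}. When supply cannot follow demand, the mismatch has to be stored in the channel, and it may exceed what one pool can hold. For such conditions, Strecker and Cantoni~\cite{strecker2025} propose that each gate act on the difference between the two neighbouring water-level errors. They prove that sequential SISO loop-shaping yields filtered PI compensators that stabilize the MIMO closed loop and equalize the errors in steady state. They also demonstrate the scheme in a field trial.

The pools serve as one storage only to the extent that their levels stay together while the off-takes fluctuate. This property is called coherence. In the simulations of~\cite{strecker2025}, coherence deteriorates as pools are added, and the limitation is attributed to the decentralized implementation. The stability theorem there does not quantify it. So it is left open how coherent a decentralized channel can be, how much of the loss is due to decentralization, and whether compensators more elaborate than PI would help.

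These three questions are answered here in terms of scaling with the number of pools $N$. The pools are linear and may all be different, subject to uniform bounds on their capacities and on their delay and wave dynamics. The off-takes are independent low-pass processes with a common spectrum. For large $N$, and a budget $U\le\varepsilon_0\log N$ on the average gate-flow variance, Theorem~\ref{thm:main} shows that the least mean-square imbalance under decentralized and centralized LTI control is, respectively,
\begin{equation}
J^{\rm dec}(U)\asymp\frac{(\log N)^4}{U},\qquad
J^{\rm cen}(U)\asymp\frac{(\log N)^2}{U}. \label{eq:main}
\end{equation}
Decentralization therefore costs a factor of order $\log N$ in root-mean-square imbalance. The compensator form used in~\cite{strecker2025} attains the decentralized order, so additional controller states can gain at most a constant factor. The tuning does matter. For identical integrator pools with white off-takes, every uniform tuning of that form gives an imbalance of order at least $N/U$ (Remark~\ref{rem:uniform}).

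The main technical contribution is the lower bound on $J^{\rm dec}$. It applies to controllers that are irrational, unstable, different at every gate, or optimized with full knowledge of the channel. The reason for it can be summarized informally. Good coherence requires a disturbance of frequency $\omega$ to die out over a distance proportional to $1/\omega$. Under decentralized control, all disturbances that pass a gate in one direction are attenuated there by the same factor. By causality, attenuation in any octave slows the redistribution of water in every lower octave, and about $\log N$ octaves are involved. In a uniform medium this is the classical relation between attenuation and logarithmic dispersion~\cite{futterman1962}. To handle arbitrary spatial variation, the Poisson--Jensen inequality is combined with a stopping-time and packing argument of Carleson type; see~\cite{garnett2007} for these tools. The matching design borrows two ideas from seismic wave modelling: the superposition of relaxation times~\cite{liu1976}, and their periodic distribution over grid points~\cite{day1998}.

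The closest coherence results concern consensus and vehicle formations, in which each node has its own actuator. At bounded effort, spatially invariant static relative feedback gives variance of order $N$ for consensus in one dimension~\cite{bamieh2012}. One extra controller state per node does not change this~\cite{tegling2019}, and the question of higher order is raised in~\cite{jensen2020}. Mistuning improves stability margins~\cite{barooah2009}, and non-symmetric static gains give order $\sqrt N$ at bounded effort in the formations of~\cite{lin2012}. A channel differs in that control only moves water between neighbours, effort is counted at every gate that the water passes, and the pools are not passive. Integral constraints have been used to establish string instability for channels~\cite{li2005} and heterogeneous platoons~\cite{middleton2010}; those bounds concern peak amplification. An optimal controller for a delay model of a channel is given in~\cite{heyden2022}, where it is implemented by communication along the channel.

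Section~\ref{sec:model} sets out the model and the performance measures. The staggered PI design is analyzed in Section~\ref{sec:design}. Section~\ref{sec:limits} contains the lower bounds and the proof of~\eqref{eq:main}, and Section~\ref{sec:conclusions} discusses their scope. The modelling assumption is verified for Saint Venant pools in the Appendix.

\section{Channel modelling}\label{sec:model}
The channel has $N\ge2$ pools, and gate $n\in\{1,\dots,N-1\}$ lies between pools $n$ and $n+1$. Signals are deviations from a steady state and are identified with their Laplace transforms. The Hardy spaces $\mathcal H_2$ and $\mathcal H_\infty$ refer to the open right half-plane, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. Let $L=\lceil\log_2N\rceil$.

\subsection{Frequency-domain model of a pool}
As in~\cite{strecker2025}, the downstream water-level error in pool $n$ is
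\begin{equation}
h_n=G_n^{\rm in}u_{n-1}+G_n^{\rm out}(u_n+d_n), \label{eq:pool}
\end{equation}
where $u_n$ is the flow over gate $n$ and $d_n$ is the off-take. The boundary flows $u_0$ and $u_N$ are exogenous. They are zero unless stated otherwise.

\begin{assumption}\label{ass}
There are constants $\bar c$ and $\delta$ such that, for every pool,
\[
G_n^{\rm in}=\frac1{c_ns}+\Delta_n^{\rm in},\qquad
G_n^{\rm out}=-\frac1{c_ns}+\Delta_n^{\rm out},
\]
where $1\le c_n\le\bar c$, and $\Delta_n^{\rm in},\Delta_n^{\rm out}\in\mathcal H_\infty$ have norm at most $\delta$.
\end{assumption}

The assumption is in force throughout. The bound $c_n\ge1$ fixes the unit of level. A transport delay $\tau$ gives $\Delta_n^{\rm in}=(e^{-\tau s}-1)/(c_ns)$, which has norm $\tau/c_n$. Priority weights from a fixed compact subset of $(0,\infty)$ are covered by letting $h_n$ denote the weighted error.

The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on $\bar c$ and $\delta$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

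\subsection{Interconnected model}
Let $\bm c=\operatorname{diag}(c_n)$. Define the $N\times(N-1)$ matrix $\bm D$ by $(\bm D\bm u)_n=u_n-u_{n-1}$, with $u_0=u_N=0$. Then~\eqref{eq:pool} reads
\begin{equation}
\bm h=\bm P\bm u+\bm P^d\bm d=-\tfrac1s\bm c^{-1}(\bm D\bm u+\bm d)+\bm r, \label{eq:plant}
\end{equation}
where $\bm r=\bm\Delta\bm u+\bm\Delta^d\bm d$, with $\|\bm\Delta\|_\infty\le2\delta$ and $\|\bm\Delta^d\|_\infty\le\delta$. The matrix $\bm P$ is bidiagonal and $\bm P^d$ is diagonal. The channel with $\bm r=0$ is called \emph{nominal}.

The imbalance is the deviation of the levels from their capacity-weighted mean:
\[
\bm e=\bm\Pi\bm h=\bm h-\bm 1\,\frac{\sum_nc_nh_n}{\sum_nc_n}.
\]
Define
\[
\Lam=\bm D^\top\bm c^{-1}\bm D,\qquad \bm R=\Lam^{-1/2}\bm D^\top,\qquad \bm z=\bm R\bm h .
\]
Then $\bm\Pi=\bm c^{-1}\bm D\Lam^{-1}\bm D^\top$, since both sides are projections with the same kernel and range. It follows that $\|\bm z\|^2=\sum_nc_n|e_n|^2$. Also $\bm R\bm c^{-1}\bm R^\top=\bm I$, so all $N-1$ singular values of $\bm R$ and of $\bm R\bm c^{-1}$ are $\asymp1$. Multiplying~\eqref{eq:plant} by $s\bm R$ gives
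\begin{equation}
s(\bm z-\bm R\bm r)+\Lam^{1/2}\bm u=-\bm R\bm c^{-1}\bm d. \label{eq:z}
\end{equation}

The matrix $\bm D^\top\bm D$ has eigenvalues $4\sin^2(m\pi/2N)$, $1\le m<N$, with unit eigenvectors $(\sqrt{2/N}\sin(mn\pi/N))_n$. Moreover, $\bm D^\top\bm D/\bar c\preceq\Lam\preceq\bm D^\top\bm D$. Hence the eigenvalues $\theta_m^2$ of $\Lam$ satisfy $\theta_m\le2$ and $\theta_m\asymp m/N$. With $\Lam_\omega=\Lam+\omega^2\bm I$, the same comparison gives, for every gate $n$,
\begin{equation}
\sum_m\frac1{\theta_m}\asymp NL,\qquad
\int_0^\infty(\Lam_\omega^{-1})_{n,n}\,d\omega\lesssim L. \label{eq:green}
\end{equation}

\subsection{Controllers and performance measures}
An LTI controller is a relation $\bm u=\bm K\bm h$ in which the entries of $\bm K$ are quotients of $\mathcal H_\infty$ functions. This includes all rational controllers, with or without delays. It is \emph{decentralized} if
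\begin{equation}
u_n=K_{n,n}h_n+K_{n,n+1}h_{n+1}\quad\text{for every gate }n. \label{eq:dec}
\end{equation}
The controllers of~\cite{strecker2025} are the special case $u_n=C_ny_n$, where $y_n=h_{n+1}-h_n$.

A controller is \emph{admissible} if $\det(\bm I-\bm K\bm P)\not\equiv0$ and the closed-loop map $\bm\Phi$ from $\bm d$ to $\bm u$, given by
\begin{equation}
(\bm I-\bm K\bm P)\bm\Phi=\bm K\bm P^d, \label{eq:Phi}
\end{equation}
satisfies $\bm\Phi/(1+s)\in\mathcal H_2$. In particular, $\bm\Phi\in\mathcal H_\infty$ suffices. The closed-loop map from $\bm d$ to $\bm e$ is denoted by $\bm E$.

The off-takes are independent, each with spectral density $1/(1+\omega^2)$. A scalar signal $x=\bm T\bm d$ then has
\[
\Var(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\|\bm T(\jj\omega)\|^2}{1+\omega^2}\,d\omega .
\]
Coherence and effort are measured by
\[
J_e=\frac1N\sum_{n=1}^N\Var(e_n),\qquad J_u=\frac1N\sum_{n=1}^{N-1}\Var(u_n).
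\]
For a given channel, $J^{\rm cen}(U)$ is the infimum of $J_e$ over admissible controllers with $J_u\le U$. The infimum over those that are also decentralized is $J^{\rm dec}(U)$.

\section{Decentralized control design}\label{sec:design}

\subsection{Definition of the staggered PI tuning}
Each gate uses $u_n=C_ny_n$, with the compensator form of~\cite{strecker2025}:
\begin{equation}
C_n(s)=-K_n^p\Big(1+\frac1{T_n^Is}\Big)\frac1{1+T_n^Fs}. \label{eq:PI}
\end{equation}
Let $p_n=1$ if $n$ is not a multiple of three, and let $p_{3m}=2^{-(m\bmod L)}$. Given $v>0$, set
\begin{equation}
T_n^I=\frac1{vp_n},\qquad T_n^F=\frac{T_n^I}2,\qquad K_n^p=\frac{v^2T_n^I}2. \label{eq:tuning}
\end{equation}
Equivalently,
\begin{equation}
C_n(s)=-\frac{v^2}{s\,\rho_n(s/v)},\qquad \rho_n(s)=1+\frac{p_n}{s+p_n}. \label{eq:rho}
\end{equation}
All gates thus have the same magnitude response to within a factor of two. They differ in the frequency at which they provide phase lead. Informally, the integrators carry volume along the channel as a wave with speed of order $v$, and every third gate is assigned to damp one of $L$ octaves.

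\subsection{Effect of delay and wave dynamics}
For a rational controller, let $\bm F=(\bm I+\bm K\bm c^{-1}\bm D/s)^{-1}\bm K$. The nominal map from $\bm d$ to $\bm u$ is $\bm\Phi^0=-\bm F\bm c^{-1}/s$.

\begin{lemma}\label{lem:robust}
Suppose $\bm F\in\mathcal H_\infty$ and $4\delta\|\bm F\|_\infty\le1$. Let an exogenous signal $\bm w$ enter as $\bm h=\bm P\bm u+(\bm X/s+\bm Y)\bm w$, where $\bm X$ is constant and $\bm Y\in\mathcal H_\infty$. Then the closed-loop response $(\bm u,\bm h)$ equals that of the nominal channel to off-takes $\bm\Theta\bm w$, where $\bm\Theta$ is analytic for $\re s>0$ and
\[
\|\bm\Theta(s)\|\le2\bar c\,(\|\bm X\|+|s|\,\|\bm Y\|_\infty).
\]
In particular, each $\Var(u_n)$ and $\Var(e_n)$ is $\lesssim$ the squared $\mathcal H_2$ norm of the nominal map from $\bm d$ to that signal.
\end{lemma}
\begin{proof}
Let $\bm\xi=\bm h+\bm c^{-1}\bm D\bm u/s$. The loop equations are equivalent to $\bm u=\bm F\bm\xi$ and $\bm\xi=\bm\Delta\bm F\bm\xi+(\bm X/s+\bm Y)\bm w$. They are uniquely solvable because $\|\bm\Delta\bm F\|_\infty\le1/2$. In the nominal channel, $\bm\xi=-\bm c^{-1}\bm d/s$. So the first claim holds with
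\[
\bm\Theta=-\bm c\,(\bm I-\bm\Delta\bm F)^{-1}(\bm X+s\bm Y).
\]
For $\bm w=\bm d$, one has $\bm X=-\bm c^{-1}$ and $\bm Y=\bm\Delta^d$. Then $\|\bm\Theta(\jj\omega)\|^2\lesssim1+\omega^2$, which gives the second claim.
\end{proof}

\subsection{Proof of MIMO stability and coherence}
Let $\bm\rho=\operatorname{diag}(\rho_n)$ and $\bm M(s)=\Lam+s^2\bm\rho(s)$. For $v=1$, the controller~\eqref{eq:rho} is $s\bm\rho\bm u=\bm D^\top\bm h$, and therefore
\begin{equation}
\bm F=s\bm M^{-1}\bm D^\top,\qquad \bm\Phi^0=-\bm M^{-1}\bm D^\top\bm c^{-1}. \label{eq:F}
\end{equation}
The next lemma bounds the energy of an oscillation in terms of its dissipation, at every frequency.

\begin{lemma}\label{lem:damping}
Let $\omega>0$, $\bm x\in\mathbb C^{N-1}$ and $\bm f=\bm M(\jj\omega)\bm x$. Then $\mathcal D=\im(\bm x^*\bm f)$ is non-negative, and
\begin{equation}
\bm x^*\Lam_\omega\bm x\lesssim L\mathcal D+\bm f^*\Lam_\omega^{-1}\bm f. \label{eq:damping}
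\end{equation}
\end{lemma}
\begin{proof}
Note that $\bm x^*\bm f=\bm x^*\Lam\bm x-\omega^2\sum_n\rho_n(\jj\omega)|x_n|^2$ and $1\le\re\rho_n(\jj\omega)\le2$. The imaginary and real parts give
\begin{gather}
\mathcal D=\omega^2\sum_n\beta_n|x_n|^2,\qquad \beta_n=\frac{p_n\omega}{p_n^2+\omega^2}, \nonumber\\
\omega^2\|\bm x\|^2-|\bm x^*\bm f|\le\bm x^*\Lam\bm x\le2\omega^2\|\bm x\|^2+|\bm x^*\bm f|. \label{eq:real}
\end{gather}
Let $\mathcal B=L\mathcal D+\bm f^*\Lam_\omega^{-1}\bm f+|\bm x^*\bm f|$. It suffices to show that
\begin{equation}
\omega^2\|\bm x\|^2\le\tfrac14\bm x^*\Lam\bm x+C\mathcal B \label{eq:goal}
\end{equation}
with $C\lesssim1$. Indeed, \eqref{eq:real} and~\eqref{eq:goal} give $\bm x^*\Lam_\omega\bm x\lesssim\mathcal B$. The last term of $\mathcal B$ is then absorbed by means of
\begin{equation}
|\bm x^*\bm f|^2\le(\bm x^*\Lam_\omega\bm x)(\bm f^*\Lam_\omega^{-1}\bm f). \label{eq:CS}
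\end{equation}

Let $\mathcal S$ be a set of gates such that consecutive elements of $\mathcal S\cup\{0,N\}$ are at most $b$ apart. Compare each $x_n$ with the value at the nearest element of $\mathcal S\cup\{0\}$ not exceeding $n$, where $x_0=0$. The Cauchy--Schwarz inequality gives $\|\bm x\|^2\le2b\sum_{n\in\mathcal S}|x_n|^2+2b^2\|\bm D\bm x\|^2$. If $b\omega\le\eta:=(8\bar c)^{-1/2}$, it follows that
\begin{equation}
\omega^2\|\bm x\|^2\le\tfrac14\bm x^*\Lam\bm x+2b\,\omega^2\sum_{n\in\mathcal S}|x_n|^2. \label{eq:sample}
\end{equation}
Four cases cover all frequencies.

\emph{Case $\omega\le\eta/N$.} Use~\eqref{eq:sample} with $\mathcal S=\emptyset$ and $b=N$.

\emph{Case $\eta/N<\omega\le\eta/(3L)$.} There is $i\in\{0,\dots,L-1\}$ with $\eta/2\le2^i\omega\le2$. Let $\mathcal S$ consist of the gates $3m$ with $m\equiv i\pmod L$, and let $b=3L$. Since $\beta_n\gtrsim1$ on $\mathcal S$, the last term in~\eqref{eq:sample} is $\lesssim L\mathcal D$.

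\emph{Case $\eta/(3L)<\omega<3$.} Here $\beta_n\gtrsim1/L$ whenever $3\nmid n$. In row $3m-1$ of $\bm M\bm x=\bm f$, the coefficient of $x_{3m}$ is $-1/c_{3m}$ and the other coefficients are bounded. Thus
\[
|x_{3m}|\lesssim|x_{3m-1}|+|x_{3m-2}|+|f_{3m-1}|.
\]
Hence $\omega^2\|\bm x\|^2\lesssim L\mathcal D+\|\bm f\|^2$, and $\|\bm f\|^2\le13\,\bm f^*\Lam_\omega^{-1}\bm f$.

\emph{Case $\omega\ge3$.} Since $\Lam\preceq4\bm I$, the first inequality in~\eqref{eq:real} gives $\omega^2\|\bm x\|^2\le\frac95|\bm x^*\bm f|$.

In each case~\eqref{eq:goal} holds.
\end{proof}

\begin{theorem}\label{thm:PI}
There is $\varepsilon>0$, depending only on $\bar c$ and $\delta$, such that the following hold for every $N\ge2$, every channel satisfying Assumption~\ref{ass}, and the tuning~\eqref{eq:tuning} with $0<v\le\varepsilon/L$.
\begin{enumerate}
\item The controller is admissible. The closed-loop maps to $\bm u$ and $\bm y$ from the off-takes, the boundary flows, and additive errors in the gate flows and measurements are all in $\mathcal H_\infty$.
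\item The response of $\bm y$ to constant off-takes and boundary flows is square integrable, whether or not supply matches demand.
\item $\Var(u_n)\lesssim vL^2$ at every gate, and $J_e\lesssim L^2/v$.
\end{enumerate}
\end{theorem}
\begin{proof}
The nominal channel with $v=1$ is considered first.

\emph{Stability.} The matrix $\bm M(0)=\Lam$ is invertible. If $\re s\ge0$ and $s\ne0$, then $\re(s\rho_n(s))>0$, so $\bm M(s)/s$ has a positive definite Hermitian part. Hence $\bm M^{-1}$ is rational, has no poles in $\re s\ge0$, and is $O(|s|^{-2})$ at infinity. By~\eqref{eq:damping} and~\eqref{eq:CS},
\[
\bm x^*\Lam_\omega\bm x\lesssim L^2\bm f^*\Lam_\omega^{-1}\bm f .
\]
For $\bm f=\bm D^\top\bm\xi$, the left side is at least $\|\bm F(\jj\omega)\bm\xi\|^2$, and $\bm f^*\Lam_\omega^{-1}\bm f\le\|\bm R\bm\xi\|^2$. Therefore
\begin{equation}
\|\bm F\|_\infty\lesssim L. \label{eq:Fbound}
\end{equation}

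\emph{Gate flows.} Let $\bm f$ be the $n$-th unit vector, $\bm x=\bm M(\jj\omega)^{-1}\bm f$, and $g=(\bm M^{-1})_{n,n}$. Then $\mathcal D=-\im g(\jj\omega)$. Cauchy's theorem on the first quadrant gives
\[
\int_0^\infty\mathcal D\,d\omega=\int_0^\infty g(\sigma)\,d\sigma\lesssim L,
\]
where the bound follows from $\bm M(\sigma)\succeq\Lam_\sigma$ and~\eqref{eq:green}. Since $\bm M$ is symmetric, row $n$ of $\bm\Phi^0(\jj\omega)$ is $-(\bm c^{-1}\bm D\bm x)^\top$. Its squared norm is at most $\bm x^*\Lam\bm x$. Integrating~\eqref{eq:damping} and using~\eqref{eq:green} again yields
\begin{equation}
\|\bm\Phi^0_{n,\bullet}\|_{\mathcal H_2}^2\lesssim L^2. \label{eq:ubound}
\end{equation}

\emph{Levels.} The controller gives $\Lam^{1/2}\bm z=s\bm\rho\bm u$. In particular, the nominal map $\bm E^0$ from $\bm d$ to $\bm e$ is in $\mathcal H_2$. Combining this relation with~\eqref{eq:z} at $s=\jj\omega$,
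\[
\bm z=s\Lam_\omega^{-1}\big(\Lam^{1/2}(\bm\rho+\bm I)\bm u+\bm R\bm c^{-1}\bm d\big).
\]
Here $\|s\Lam_\omega^{-1}\Lam^{1/2}\|\le1/2$, $\|\bm\rho+\bm I\|\le3$, and $\|s\Lam_\omega^{-1}\|_F^2\le\operatorname{tr}\Lam_\omega^{-1}$. So $\|\bm E^0\|_F^2\lesssim\|\bm\Phi^0\|_F^2+\operatorname{tr}\Lam_\omega^{-1}$, and
\begin{equation}
\|\bm E^0\|_{\mathcal H_2}^2\lesssim NL^2. \label{eq:ebound}
\end{equation}

\emph{The actual channel.} For general $v$, the three nominal maps become $v\bm F(s/v)$, $\bm\Phi^0(s/v)$ and $v^{-1}\bm E^0(s/v)$. By~\eqref{eq:Fbound}, Lemma~\ref{lem:robust} applies if $vL\le\varepsilon$ with $\varepsilon$ small enough. Then~\eqref{eq:ubound} and~\eqref{eq:ebound} give~3).

Every input listed in~1) enters in the form required by Lemma~\ref{lem:robust}. For an error in $\bm y=-\bm D^\top\bm h$, this is because $\bm D^\top$ is onto, so the error can be added to the measured $\bm h$. The map from each input to $\bm u$ is thus $\bm\Phi^0(s/v)\bm\Theta(s)$. It is analytic and $O(1/(1+|s|))$ on the right half-plane. The measured $\bm y$ equals $-v^{-2}s\bm\rho(s/v)\bm u$, so the maps to $\bm y$ are bounded, which proves~1). For a constant input, the factor $s$ cancels the pole of the step and $\bm y\in\mathcal H_2$, which proves~2).
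\end{proof}

\begin{remark}
The tuning uses no data on individual pools. The same compensators therefore satisfy Theorem~\ref{thm:PI} for all operating points and constant priority weights that are consistent with $\bar c$ and $\delta$.
\end{remark}

\begin{remark}\label{rem:uniform}
The staggering cannot be omitted. Consider the nominal channel with $\bm c=\bm I$ and unit white off-takes. For the tuning~\eqref{eq:tuning}, \eqref{eq:ubound} and~\eqref{eq:ebound} give $J_eJ_u\lesssim L^4$. Suppose instead that all gates share the same positive $K^p$, $T^I$ and $T^F$, which may depend on $N$. With $g_m=K^p\theta_m^2/T^I$, mode $m$ has characteristic polynomial $T^Fs^3+s^2+g_mT^Is+g_m$, so stability requires $T^I>T^F$. The level and flow variances of this mode are
\begin{align*}
\frac{1+g_mT^IT^F}{2g_m(T^I-T^F)}&\ge\frac1{2K^p\theta_m^2},\\
\frac{1+g_m(T^I)^2}{2\theta_m^2(T^I-T^F)}&\ge\frac{K^p}2 .
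\end{align*}
Since $\sum_m\theta_m^{-2}=(N^2-1)/6$, every uniform tuning has $J_eJ_u\ge(N-1)(N^2-1)/(24N^2)$.
\end{remark}

\section{Limits of achievable coherence}\label{sec:limits}
Fix $\kappa\in(0,1]$ and an admissible controller for which
\[
J=J_u/\kappa+\kappa J_e
\]
is finite. The map from off-takes to stored volumes is $\bm V=-(\bm D\bm\Phi+\bm I)/s$. For the off-take in pool $k$, define
\begin{align*}
S_k(s)&=\kappa^{-1}\|\bm\Phi_{\bullet,k}\|^2+\kappa\|\bm V_{\bullet,k}\|^2,\\
X_k(s)&=\kappa^{-1}\|\bm\Phi_{\bullet,k}\|^2+\kappa\|\bm E_{\bullet,k}\|^2+1 .
\end{align*}
By definition of $J$,
\begin{equation}
\frac1{2\pi}\int_{\mathbb R}\sum_k\frac{X_k(\jj\omega)}{1+\omega^2}\,d\omega=N\big(J+\tfrac12\big). \label{eq:X}
\end{equation}
Let $\bm r_k$ be the response of $\bm r$ to $d_k$, so that $\|\bm r_k\|\le2\delta\|\bm\Phi_{\bullet,k}\|+\delta$. The entries of $\bm V_{\bullet,k}$ sum to $-1/s$. Hence~\eqref{eq:plant} gives
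\[
\bm c^{-1}\bm V_{\bullet,k}=\bm E_{\bullet,k}-\bm\Pi\bm r_k-\frac{\bm 1}{s\sum_nc_n}.
\]
Since $\|\bm\Pi\|\le\sqrt{\bar c}$ and $\kappa\le1$, it follows that
\begin{equation}
S_k(\jj\omega)\lesssim X_k(\jj\omega)+\frac{\kappa}{N\omega^2}. \label{eq:S}
\end{equation}

\subsection{Spatial attenuation under decentralized control}
Set $\Phi_{n,k}=0$ for $n\notin\{1,\dots,N-1\}$. For $n\ge k$, the local energy of the response to $d_k$ is
\[
W_{n,k}(s)=\frac1\kappa|\Phi_{n,k}|^2+\frac\kappa{|s|^2}|\Phi_{n,k}-\Phi_{n+1,k}|^2 .
\]
For $n<N$ the second term is $\kappa|V_{n+1,k}|^2$, so $\sum_{n\ge k}W_{n,k}\le S_k$. Decentralization is used only through the following lemma.

\begin{lemma}\label{lem:rank}
If the controller is decentralized, there are measurable functions $\gamma_n:\mathbb R\to[0,1]$, $n\ge1$, such that for almost all $\omega$ and all pools $k\le n$,
\begin{equation}
W_{n,k}(\jj\omega)=\gamma_n(\omega)\sum_{m\ge n}W_{m,k}(\jj\omega). \label{eq:gamma}
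\end{equation}
\end{lemma}
\begin{proof}
A non-zero quotient of $\mathcal H_\infty$ functions has finite, non-zero boundary values almost everywhere. So for almost all $\omega$, \eqref{eq:Phi} holds at $s=\jj\omega$ and $\bm I-\bm K\bm P$ is invertible. By~\eqref{eq:dec}, this matrix is tridiagonal, and column $k$ of $\bm K\bm P^d$ is supported on rows $k-1$ and $k$.

Let $n<N$. Rows $n+1,\dots,N-1$ of $\bm I-\bm K\bm P$ are linearly independent and are supported on the $N-n$ columns $n,\dots,N-1$. Their common kernel in these coordinates is one-dimensional, and it contains $(\Phi_{m,k})_{m\ge n}$ for every $k\le n$. The ratio $W_{n,k}/\sum_{m\ge n}W_{m,k}$ is therefore the same for all $k\le n$ with non-zero denominator. Let $\gamma_n$ be this ratio. Set $\gamma_n=0$ if there is no such $k$, or if $n\ge N$.
\end{proof}

For integers $t$, let $\sigma_t=\kappa2^{-t}$. The Poisson kernel at $\sigma_t$, and the corresponding geometric mean of a non-negative function on the imaginary axis, are
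\[
\mathcal P_t(\omega)=\frac{\sigma_t}{\pi(\sigma_t^2+\omega^2)},\qquad
\GM_t[\varphi]=\exp\int_{\mathbb R}\mathcal P_t\log\varphi\,d\omega .
\]
The mean $\GM_t$ is multiplicative, and $\GM_t[\varphi]\le\int\mathcal P_t\varphi\,d\omega$. The Poisson--Jensen inequality~\cite[Ch.~II]{garnett2007} states that $|f(\sigma_t)|^2\le\GM_t[|f|^2]$ for $f\in\mathcal H_2$. Equality holds for rational functions with no zeros or poles in the open right half-plane. Consequently, for any vector $\bm f$ with $s\bm f/(s+1)^2\in\mathcal H_2$,
\begin{equation}
\|\bm f(\sigma_t)\|^2\le\GM_t[\|\bm f\|^2], \label{eq:PJ}
\end{equation}
as is seen by considering the scalar function $\bm f(\sigma_t)^*\bm f(s)$. By admissibility, this applies to vectors formed from constant multiples of entries of $\bm\Phi$ and $\bm V$.

For a finite set $B$ of positive integers, define
\begin{gather*}
\gamma_B=\sum_{n\in B}\gamma_n,\qquad \Gamma_t(B)=\int_{\mathbb R}\mathcal P_t\gamma_B\,d\omega,\\
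\mu_t(B)=\Gamma_t(B)-\tfrac12\Gamma_{t-1}(B)
=\int_{\mathbb R}\mathcal P_t\frac{3\sigma_t^2\,\gamma_B}{4\sigma_t^2+\omega^2}\,d\omega .
\end{gather*}
Both $\Gamma_t$ and $\mu_t$ are non-negative and additive in $B$. The quantity $\mu_t(B)$ measures attenuation across $B$ at frequencies up to about $\sigma_t$. By telescoping,
\begin{equation}
\sum_{t\le t_0}2^t\mu_t(B)\le2^{t_0}\Gamma_{t_0}(B). \label{eq:tele}
\end{equation}

\begin{lemma}\label{lem:key}
Let the controller be decentralized. Let $B'$ be a non-empty finite set of integers $n\ge k$, and let $B$ be a possibly empty set of integers in $[k,\min B')$. Then
\begin{equation}
\sum_{n\in B'}W_{n,k}(\sigma_t)\le\GM_t[S_k]\,e^{-\Gamma_t(B)}\min\{1,3\mu_t(B')\}. \label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:gamma}, the tail $\sum_{m\ge n}W_{m,k}(\jj\omega)$ is multiplied by $1-\gamma_n\le e^{-\gamma_n}$ when $n$ increases by one. For $n\ge\min B'$ it is thus at most $S_ke^{-\gamma_B}$. Using~\eqref{eq:gamma} once more,
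\[
\sum_{n\in B'}W_{n,k}(\jj\omega)\le S_k\,e^{-\gamma_B}\min\{1,\gamma_{B'}\}.
\]
Apply~\eqref{eq:PJ} and take the geometric mean of each factor. The weight $3\sigma_t^2/(4\sigma_t^2+\omega^2)$ has geometric mean $1/3$, so $\GM_t[\gamma_{B'}]\le3\mu_t(B')$. This gives~\eqref{eq:key}.
\end{proof}

\subsection{Proof of the decentralized lower bound}

\begin{theorem}\label{thm:lower}
There are $b>0$ and $N_0$, depending only on $\bar c$ and $\delta$, with the following property. For every channel with $N\ge N_0$ pools satisfying Assumption~\ref{ass}, every admissible decentralized LTI controller, and every $\kappa\in(0,1]$,
\begin{equation}
J_u/\kappa+\kappa J_e\ge b\,(\log N)^2. \label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}
Let $\mathcal T$ be the set of integers $t$ with $\sqrt N\le2^t\le N$. For large $N$, $|\mathcal T|\asymp\log N$. The proof counts pairs $(k,t)\in\{1,\dots,N\}\times\mathcal T$ in two ways. All intervals below are intervals of integers.

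\emph{Step 1: Many pairs have small cost.} The weight $\omega^2/(\sigma_t^2+\omega^2)$ has geometric mean $1/4$. Hence
\[
\sigma_t\GM_t[S_k]\le\frac4\pi\int_{\mathbb R}\frac{\sigma_t^2\omega^2}{(\sigma_t^2+\omega^2)^2}S_k(\jj\omega)\,d\omega .
\]
The kernel in this integral is at most $\min\{\sigma_t^2/\omega^2,\omega^2/\sigma_t^2\}$. Since $\sigma_t\le1$, its sum over $t\in\mathcal T$ is $\lesssim1/(1+\omega^2)$. Its integral against $\kappa/(N\omega^2)$ is $\pi2^t/(2N)$, and these values sum to at most $\pi$. By~\eqref{eq:X} and~\eqref{eq:S}, there is $C_0\lesssim1$ such that
\[
\sum_{k}\sum_{t\in\mathcal T}\sigma_t\GM_t[S_k]\le C_0N(J+1).
\]
At least half of the pairs therefore satisfy
\begin{equation}
\sigma_t\GM_t[S_k]\le\lambda:=1+2C_0(J+1)/|\mathcal T|. \label{eq:good}
\end{equation}
It suffices to prove $\lambda\gtrsim\log N$, since this implies~\eqref{eq:lower} for large $N$. It may thus be assumed that $\lambda\le\log N$. Take $N_0$ large enough that $216\log N\le\sqrt N$ for $N\ge N_0$.

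For a pair satisfying~\eqref{eq:good}, apply~\eqref{eq:PJ} to $V_{k,k}$ to obtain
\[
|\Phi_{k,k}(\sigma_t)-\Phi_{k-1,k}(\sigma_t)+1|^2\le\lambda2^{-t}\le\tfrac19 .
\]
So at least one of these two gate flows has modulus at least $1/3$. Lemmas~\ref{lem:rank} and~\ref{lem:key} hold equally when the pools and gates are numbered in reverse, because reversal preserves $S_k$ and the sparsity patterns in~\eqref{eq:Phi}. After reversal if necessary, at least $N|\mathcal T|/4$ pairs satisfy both~\eqref{eq:good} and
\begin{equation}
|\Phi_{k,k}(\sigma_t)|\ge1/3. \label{eq:right}
\end{equation}
Call these pairs \emph{good}.

\emph{Step 2: Each good pair determines a block of gates.} Fix a good pair. For $a\in\{1,2,4,\dots\}$, let $\ell=2^t/a$ and $I_a=[k,k+3\ell)$. Choose the least $a$ for which
\begin{equation}
\lambda\min\{1,3\mu_t(I_a)\}\le a/108. \label{eq:stop}
\end{equation}
This condition holds whenever $a\ge108\lambda$. Hence $a\le216\lambda\le2^t$, and $\ell$ is an integer power of two. Note that $\sigma_ta\ell=\kappa$.

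Apply~\eqref{eq:key} with $B=\emptyset$ and $B'=I_a$. By~\eqref{eq:good} and~\eqref{eq:stop},
\[
\sum_{n\in I_a}|\Phi_{n,k}(\sigma_t)-\Phi_{n+1,k}(\sigma_t)|^2\le\frac{\sigma_ta}{108\kappa}=\frac1{108\ell}.
\]
By the Cauchy--Schwarz inequality, the moduli of these $3\ell$ differences sum to at most $1/6$. With~\eqref{eq:right}, this gives $|\Phi_{n,k}(\sigma_t)|\ge1/6$ for all $n\in I_a$. In particular, $I_a\subset[1,N)$.

Let $q$ be the least multiple of $\ell$ with $q\ge k$. The dyadic intervals $B=[q,q+\ell)$ and $B'=[q+\ell,q+2\ell)$ lie in $I_a$. Applying~\eqref{eq:key} to them gives
\[
\frac\ell{36\kappa}\le\frac a{108\sigma_t}e^{-\Gamma_t(B)},
\]
that is, $e^{\Gamma_t(B)}\le a^2/3$. Since $\Gamma_t(B)\ge0$, this forces $a\ge2$. Therefore~\eqref{eq:stop} fails for $a/2$. The interval $I_{a/2}$ is contained in $B^*=[q-\ell,q+6\ell)$. In summary,
\begin{equation}
\Gamma_t(B)\le2\log a,\qquad \mu_t(B^*)\ge\frac a{648\lambda}. \label{eq:block}
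\end{equation}

\emph{Step 3: The blocks have limited total length.} Fix $a$, and let $\mathcal F_a$ be the set of blocks $B$ obtained in Step~2 with this value of $a$. A block determines $t=t(B)$ through $2^t=a|B|$, and it confines $k$ to $(q-\ell,q]$. So each $B\in\mathcal F_a$ arises from at most $|B|$ good pairs with this $a$.

Dyadic intervals are nested or disjoint. The maximal members of $\mathcal F_a$ are therefore disjoint, and their total length is at most $N$. Let $B_0$ be one of them, with $t_0=t(B_0)$, and consider the members $B\subset B_0$ of $\mathcal F_a$.

At most six of each length have $B^*\not\subset B_0$, and these have total length at most $12|B_0|$. Let $\sum'$ denote the sum over the others. For a given length, the intervals $B^*$ cover each gate at most seven times. By~\eqref{eq:block} and~\eqref{eq:tele},
\begin{align*}
\frac a{648\lambda}{\sum}'|B|
&\le{\sum}'|B|\,\mu_{t(B)}(B^*)
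\le\frac7a\sum_{t\le t_0}2^t\mu_t(B_0)\\
&\le7|B_0|\,\Gamma_{t_0}(B_0)\le14|B_0|\log a .
\end{align*}
Summing over the maximal members gives
\[
\sum_{B\in\mathcal F_a}|B|\lesssim N\Big(1+\frac{\lambda\log a}a\Big).
\]

Finally, sum over the powers of two $a\le216\lambda$. There are $\lesssim\lambda$ of them, and $\sum_a(\log a)/a$ converges. So the number of good pairs is $\lesssim N\lambda$. By Step~1 it is at least $N|\mathcal T|/4$. Hence $\lambda\gtrsim\log N$, as required.
\end{proof}

\subsection{Comparison with centralized control}

\begin{theorem}\label{thm:main}
There are $\varepsilon_0>0$ and $N_1$, depending only on $\bar c$ and $\delta$, such that for every channel with $N\ge N_1$ pools satisfying Assumption~\ref{ass}, and every $0<U\le\varepsilon_0\log N$,
\[
J^{\rm dec}(U)\asymp\frac{(\log N)^4}U,\qquad J^{\rm cen}(U)\asymp\frac{(\log N)^2}U .
\]
The decentralized order is attained by the PI tuning~\eqref{eq:tuning}, with $\Var(u_n)\le U$ at every gate.
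\end{theorem}
\begin{proof}
\emph{Decentralized control.} In Theorem~\ref{thm:PI}, take $v$ to be a sufficiently small constant multiple of $U/L^2$. Then $vL\le\varepsilon$, $\Var(u_n)\le U$, and $J_e\lesssim L^4/U$. Conversely, take $\kappa=2U/(b(\log N)^2)$ in Theorem~\ref{thm:lower}; this is at most one for large $N$. If $J_u\le U$, then~\eqref{eq:lower} gives $J_e\ge b^2(\log N)^4/(4U)$.

\emph{Centralized upper bound.} Let $\bm u=v\bm z=v\bm R\bm h$. Then
\[
\bm F=vs\,(s\bm I+v\Lam^{1/2})^{-1}\bm R .
\]
So $\|\bm F\|_\infty\lesssim v$, and $\|\bm\Phi^0\|_{\mathcal H_2}^2\lesssim\sum_mv/\theta_m\lesssim vNL$. For small $v$, Lemma~\ref{lem:robust} shows that $\bm\Phi\in\mathcal H_\infty$ and $J_u\lesssim vL$. Since $\|\bm e\|\le\|\bm z\|$, also $J_e\le J_u/v^2\lesssim L/v$. Take $v$ to be a sufficiently small constant multiple of $U/L$.

\emph{Centralized lower bound.} Consider any admissible controller with $J$ finite, and any $\kappa\in(0,1]$. Let $\bm T=(\omega^2\bm I/\kappa+\kappa\Lam)^{-1/2}$, so that $\|\omega\bm T\|^2\le\kappa$ and $\|\bm T\Lam^{1/2}\|^2\le1/\kappa$. Multiply~\eqref{eq:z} by $\bm T$ at $s=\jj\omega$, and sum the squared norms over the $N$ unit off-takes. With the bound on $\bm r_k$, this gives
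\[
\sum_m\frac\kappa{\omega^2+\kappa^2\theta_m^2}\lesssim\|\bm T\bm R\bm c^{-1}\|_F^2\lesssim\sum_kX_k(\jj\omega).
\]
The $m$-th term on the left, integrated against $1/(1+\omega^2)$, equals $\pi/(\theta_m(1+\kappa\theta_m))\ge\pi/(3\theta_m)$. By~\eqref{eq:green} and~\eqref{eq:X}, $J+\frac12\gtrsim L$. Hence $J\ge b'\log N$ for large $N$, where $b'\asymp1$. Let $\varepsilon_0\le b'/2$ and $\kappa=2U/(b'\log N)$. Then $J_u\le U$ implies $J_e\ge(b'\log N)^2/(4U)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For long channels of uniformly bounded linear pools with independent off-takes and a fixed flow-variance budget, the optimal mean-square imbalance under decentralized LTI control grows as $(\log N)^4$. A factor $(\log N)^2$ is due to the effort of moving water between pools, and it remains under centralized control. The other factor $(\log N)^2$ is due to decentralization, and no choice of local LTI dynamics removes it. Filtered PI compensators reach the optimal order when their integral times are staggered.

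These are scaling laws, and the constants have not been optimized. They do not show that staggering improves on the designs of~\cite{strecker2025} for channels of seven or twenty pools, and no prescribed phase margin is claimed for the staggered loops. Saturation, and nonlinear or time-varying controllers, are not covered. Lemma~\ref{lem:rank} also relies on the absence of communication between gates. It remains open whether exchanging a bounded number of signals between neighbouring gates can change the order.

\appendices
\section{Verification of Assumption~\ref{ass} for Saint Venant pools}
The pole structure established below is described in~\cite{litrico2009,strecker2025}, and related weighted energies appear in~\cite{hayat2019}. A proof is included because a bound on the whole right half-plane is needed. Notation is local to this appendix, and the implied constants depend on the pool but not on $s$.

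Consider a trapezoidal pool on $[0,\ell]$ with bed slope $S_0$ and Manning friction slope $S_f(A,Q)$. Let the steady state have flow $Q_0>0$, smooth wetted area $A_0>0$, top width $w$, and velocity $V=Q_0/A_0$. Then $\partial_QS_f>0$ and $\partial_AS_f<0$. Assume subcritical flow, so that $\alpha=gA_0/w-V^2>0$. The linearized area and flow deviations satisfy
\[
sa+q'=0,\qquad sq+(2Vq+\alpha a)'=\gamma a-\beta q,
\]
where $\beta=gA_0\partial_QS_f$ and $\gamma=g(S_0-S_f)-gA_0\partial_AS_f$. Let $r>0$ solve $r'=-r\gamma/\alpha$. The second equation becomes
\[
srq+(r\alpha a)'+2rVq'+(rV)'q+rbq=0,
\]
where $b=\beta+V'+V\gamma/\alpha$. The steady-state equation gives $V'=-gV(S_0-S_f)/\alpha$, and therefore
\[
b=gA_0\big(\partial_QS_f-V\partial_AS_f/\alpha\big)>0 .
\]
Multiplying by $\bar q$ and integrating gives
\begin{multline}
s\int r|q|^2+\bar s\int r\alpha|a|^2+[r\alpha a\bar q]_0^\ell\\
+\int\big(2rVq'+(rV)'q+rbq\big)\bar q=0. \label{eq:energy}
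\end{multline}
The real part of the last integral is $[rV|q|^2]_0^\ell+\int rb|q|^2$.

\emph{Poles.} Let $\re s\ge0$ and $s\ne0$. If $q(0)=q(\ell)=0$, the real part of~\eqref{eq:energy} forces $q=0$, and then $a=0$. So the entire transition matrix $\Psi(s)$ from $(a(0),q(0))$ to $(a(\ell),q(\ell))$ has $\Psi_{21}(s)\ne0$, and
\[
a(\ell)=\frac{\Psi_{11}}{\Psi_{21}}\big(q(\ell)-\Psi_{22}q(0)\big)+\Psi_{12}q(0).
\]
Let $a_1(x,s)$ be the area component of the solution with $a(0)=1$ and $q(0)=0$. Then $\Psi_{21}=-s\int a_1$. At $s=0$, the product $r\alpha a_1$ is a positive constant, and $\Psi_{22}=1$. The level is $a(\ell)/w(\ell)$. Thus $G^{\rm in}$ and $G^{\rm out}$ have simple poles at the origin, with residues $1/c$ and $-1/c$, where
\[
c=\frac{w(\ell)}{a_1(\ell,0)}\int_0^\ell a_1(x,0)\,dx>0 .
\]

\emph{High frequencies.} Let $\re s\ge0$, $|s|\ge1$ and $|q(0)|+|q(\ell)|\le1$. Put $m=|a(0)|+|a(\ell)|$. In terms of $L^2$ norms, the real part of~\eqref{eq:energy} gives
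\[
(\re s)(\|a\|^2+\|q\|^2)+\|q\|^2\lesssim m+1 .
\]
Substituting $q'=-sa$ in~\eqref{eq:energy} and dividing by $|s|$ gives $\|a\|^2\lesssim\|q\|^2+\|a\|\|q\|+m$. Hence $\|a\|^2\lesssim m+1$ as well.

The characteristic speeds $V\pm\sqrt{V^2+\alpha}$ are real, distinct and non-zero. In the corresponding Riemann coordinates $\bm\zeta$, the equations imply $|(|\bm\zeta|^2)'|\lesssim(1+\re s)|\bm\zeta|^2$. Therefore
\[
m^2\lesssim\sup_x|\bm\zeta|^2\lesssim(1+\re s)(\|a\|^2+\|q\|^2)\lesssim m+1,
\]
so $m\lesssim1$. It follows that $G^{\rm in}-1/(cs)$ and $G^{\rm out}+1/(cs)$ are in $\mathcal H_\infty$.

Finally, let the pool parameters range over a compact set on which the stated conditions hold. The high-frequency constants are then uniform. The capacity $c$, and the remainders on the half-disc $|s|\le1$, depend continuously on the parameters. After a choice of the unit of level, Assumption~\ref{ass} holds with the same $\bar c$ and $\delta$ for all channels built from such pools.

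\end{document}
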